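# KERNEL DENSITY ESTIMATORS FOR FRACTIONAL FILTERS OF DEPENDENT INNOVATIONS, WITHOUT DENSITY ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear processes with smooth power-law coefficients, such as fractional ARIMA processes. The innovations are strongly mixing or near-epoch dependent at a rate faster than every power, with a moment of order above two and a positive long-run variance. They may be discrete. We prove that all finite-dimensional distributions have infinitely differentiable densities, with bounds uniform in the time points. We then obtain the limit law of the kernel estimator of a joint density of any fixed dimension. Under long memory it is, according to the bandwidth, the limit for independent data, a multiple of the limit of the sample mean, or an independent sum of the two. When all moments are finite and the bandwidth decreases polynomially, we obtain the higher-order expansion with its Hermite limits. The first-order results cover fractional ARIMA models with GARCH errors.

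*Key words and phrases:* α-mixing, asymptotic normality, fractional ARIMA, GARCH, kernel density estimator, long memory, near-epoch dependence, reduction principle.

## 1. Introduction

Lu (2001) proved asymptotic normality of kernel density estimators for functions of mixing sequences, in order to treat mixing and linear processes together. We use his description of dependence. Let $\{\xi_t\}$ be stationary, with $\mathcal F_t=\sigma(\xi_s,s\le t)$ and mixing coefficients

$$\alpha(m)=\sup\{|P(E\cap F)-P(E)P(F)|:E\in\mathcal F_0,\ F\in\sigma(\xi_s,s\ge m)\}.$$

DEFINITION 1. Let $Z_t=g(\xi_t,\xi_{t-1},\dots)$ be square integrable, and put $Z_t^{(m)}=E(Z_t\mid\xi_{t-m+1},\dots,\xi_t)$. The *stable coefficients* of $\{Z_t\}$ are $v(m)=E|Z_t-Z_t^{(m)}|^2$.

A mixing sequence corresponds to $Z_t=\xi_t$, and a causal function of independent variables to $\alpha\equiv0$. Our subject is the process

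$$X_t=\sum_{j=0}^\infty a_jZ_{t-j},\qquad a_j\sim aj^{-\beta},\qquad \beta>1/2, \tag{1.1}$$

which has long memory when $\beta<1$.

Among Lu's motivating examples are the long-memory fractional models with ARCH errors of Ling and Li (1997). His theorems do not reach them. His Assumption 6 requires the stable coefficients of $\{X_t\}$ to be $o(m^{-3-2/d})$ along a sequence, where $d$ is the dimension of the density. Already for independent $Z_t$ this means $\beta>2+1/d$. He also assumes that the density is Lipschitz and that the joint densities at all lags are uniformly bounded. Later work in this direction, such as Lu and Linton (2007) and Bardet *et al.* (2008), also needs short memory and conditions on joint densities.

The long-memory theory has been developed for Gaussian sequences and for independent innovations. Hall and Hart (1990) found the contribution of the sample mean to the error of the estimator. Csörgő and Mielniczuk (1995) and Ho (1996) treated functions of Gaussian sequences. For linear processes, Ho and Hsing (1996) expanded the empirical process, and Honda (2000) and Wu and Mielniczuk (2002) obtained the limit laws for small and large bandwidths.

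The last paper is the closest to ours. It obtains the Gaussian term from a martingale built on the conditional density of $X_t$ given the past. The extension to causal nonlinear processes by Wu *et al.* (2010) also rests on conditional densities, and the extension to fields by Wang and Woodroofe (2014) on smooth innovations. Mixing provides no such density. Indeed, if $Z_t=\pm1$, then $X_t$ takes at most two values given the past innovations.

We obtain the limit theory without independence and without any density assumption. To our knowledge no published result does this. The proof has three parts.

1. A smooth power-law filter creates smoothness of all joint laws, uniformly in the time points.
2. This uniformity makes the high-frequency part of the kernel sum behave, in all its moments, like a sum of independent variables.
3. The low-frequency part is a smooth functional. An induction over time scales reduces it to the sample mean and, at higher orders, to Appell polynomials.

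Section 2 states the results. Section 3 specializes them and compares them with earlier ones. Section 4 shows that no single polynomial mixing rate suffices for the smoothness theorem. The proofs are in Section 5.

## 2. General results

Fix $d\ge1$ and let $Y_t=(X_{t-d+1},\dots,X_t)'$. With $h=h_n$, the estimator of the density $f$ of $Y_0$ is

$$f_n(y)=(nh^d)^{-1}\sum_{t=1}^nK((y-Y_t)/h).$$

A sequence is called *rapidly decreasing* if it is $O(m^{-N})$ for every $N$. We write $\theta=\beta-1/2$ throughout.

ASSUMPTION 1. $EZ_0=0$ and $E|Z_0|^{p_0}<\infty$ for some $p_0>2$. Both $\alpha(m)$ and $v(m)$ are rapidly decreasing, and $\sigma^2=\sum_{j\in\mathbb Z}EZ_0Z_j>0$.

ASSUMPTION 2. For $j\ge1$, $a_j=A(j)$, where $A\in C^\infty[1,\infty)$, $A(x)\sim ax^{-\beta}$ with $a\ne0$ and $\beta>1/2$, and $A^{(r)}(x)=O(x^{-\beta-r})$ for every $r$.

ASSUMPTION 3. $K$ is a bounded Borel function, $\int K=1$, and $\sup\{|K(z')|:|z'|\ge|z|\}$ is integrable over $\mathbb R^d$.

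ASSUMPTION 4. $h\to0$ and $nh^d\to\infty$.

THEOREM 1. *Under Assumptions 1 and 2, for every $k$ and all $t_1<\dots<t_k$, the vector $(X_{t_1},\dots,X_{t_k})$ has a $C^\infty$ density. For fixed $k$, this density and each of its derivatives are bounded on $\mathbb R^k$, uniformly in $t_1,\dots,t_k$.*

In particular $f$ exists and is smooth. Let $D=\partial_1+\dots+\partial_d$ and $f_h=Ef_n$, and let $\bar X_n$ be the mean of $X_1,\dots,X_n$. For distinct points $y_1,\dots,y_k$ of $\mathbb R^d$ put

$$\Delta_n=(f_n(y_l)-f_h(y_l))_{l\le k},\qquad \mathbf g=(Df(y_l))_{l\le k},\qquad \Sigma=\operatorname{diag}\Big(f(y_l)\int K^2\Big)_{l\le k}.$$

For $\beta<1$ put

$$\sigma_\beta^2=\frac{a^2\sigma^2}{(1-\beta)(3-2\beta)}\int_0^\infty(x+x^2)^{-\beta}dx.$$

THEOREM 2. *Let Assumptions 1–4 hold with $1/2<\beta<1$, and let $n^{1-2\theta}h^d\to\lambda\in[0,\infty]$.*

(i) *If $\lambda<\infty$, then*

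$$(nh^d)^{1/2}\Delta_n\xrightarrow{\mathcal L}N(0,\ \Sigma+\lambda\sigma_\beta^2\,\mathbf g\mathbf g').$$

(ii) *If $\lambda=\infty$, then $n^\theta(\Delta_n+\bar X_n\mathbf g)\to0$ in $L_2$, and*

$$n^\theta\Delta_n\xrightarrow{\mathcal L}N(0,\ \sigma_\beta^2\,\mathbf g\mathbf g').$$

THEOREM 3. *Let Assumptions 1–4 hold with $\beta>1$. Suppose that $K$ is Lipschitz, or that $h=O(n^{-c})$ for some $c>0$. Then $(nh^d)^{1/2}\Delta_n\xrightarrow{\mathcal L}N(0,\Sigma)$.*

The limit in Theorem 2(ii) degenerates where $Df$ vanishes. The next theorem gives the further terms. Define the Appell polynomials of $X_0$ by $P_0=1$ and, for $j\ge1$, by $P_j'=jP_{j-1}$ and $EP_j(X_0)=0$. Put

$$T_{n,j}=n^{j\theta-1}\sum_{t=1}^nP_j(X_t).$$

THEOREM 4. *Let Assumptions 1–4 hold with $1/2<\beta<1$. Suppose that $Z_0$ has all moments and that $h=O(n^{-c})$ for some $c>0$. Let $q$ be the largest integer with $q\theta<1/2$, and define $W_n(y)$ by*

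$$f_n(y)-f_h(y)=\sum_{j=1}^q\frac{(-1)^j}{j!}\,n^{-j\theta}\,T_{n,j}\,D^jf_h(y)+(nh^d)^{-1/2}W_n(y). \tag{2.1}$$

*Then $(W_n(y_l))_{l\le k}$ and $(T_{n,j})_{j\le q}$ converge jointly in law to independent vectors $W\sim N(0,\Sigma)$ and $T$. The law of $T$ is the same as for i.i.d. $N(0,\sigma^2)$ innovations. In particular $T_j$ has a nondegenerate Hermite distribution of order $j$.*

*Remark 1.* Suppose $K$ has order $r$, meaning that $\int|z|^r|K|<\infty$ and the moments of orders $1,\dots,r-1$ vanish. Theorem 1 then gives $D^jf_h-D^jf=O(h^r)$ for every $j$. Hence $f_h$ may be replaced by $f$ in Theorems 2(i) and 3 if $nh^{d+2r}\to0$, and in Theorem 2(ii) if $n^\theta h^r\to0$. The latter is compatible with $\lambda=\infty$ once $r>d\theta/(1-2\theta)$. So under long memory the density can be estimated at the rate of the sample mean in every dimension.

*Remark 2.* In Theorem 4 let $d=1$, $\theta<1/4$ and $f'(y)=0$, and let $K$ have order $r$. If $n^\theta h^r\to0$ and $n^{1-4\theta}h\to\infty$, then $n^{2\theta}(f_n(y)-f_h(y))$ converges in law to $f''(y)T_2/2$, a multiple of a Rosenblatt variable.

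## 3. Specific cases and related references

### 3.1 *Independent and mixing innovations*

Assumption 1 holds for every nondegenerate centred i.i.d. sequence with a moment of order above two. It also holds for every centred, geometrically α-mixing sequence with such a moment and $\sigma^2>0$. For these inputs Theorems 2 and 4 give the bandwidth regimes of Wu and Mielniczuk (2002), together with the boundary between them, for joint densities of any dimension. Theorem 1 shows that the density conditions in Assumption 4 of Lu (2001) hold automatically.

Our results do not contain those two papers. Wu and Mielniczuk allow filters without the regularity of Assumption 2, and Lu allows polynomial mixing rates and filters that are not power laws. The case $\beta=1$ is covered here by Theorem 1 only.

Some condition on the filter is needed for Theorem 1. In the Bernoulli autoregression of Andrews (1984), the pair $(X_0,X_1)$ lies on two lines.

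### 3.2 *Fractional ARIMA processes with GARCH errors*

With $B$ the backshift operator, consider

$$\phi(B)X_t=\vartheta(B)(1-B)^{-\delta}Z_t,\qquad Z_t=e_ts_t^{1/2},\qquad s_t=\gamma_0+\sum_{i=1}^r(\gamma_iZ_{t-i}^2+\gamma_i's_{t-i}).$$

COROLLARY 1. *Suppose that:*

(a) *$\phi$ and $\vartheta$ are polynomials, $\phi$ has no zero in the closed unit disc, and $\vartheta(1)\ne0$;*

(b) *the $e_t$ are i.i.d. with mean $0$, variance $1$ and a moment of order above two;*

(c) *$\gamma_0>0$, $\gamma_i,\gamma_i'\ge0$ and $\sum_{i=1}^r(\gamma_i+\gamma_i')<1$;*

(d) *$0<|\delta|<1/2$.*

*Then Assumptions 1 and 2 hold with $\beta=1-\delta$. Thus Theorem 1 applies. Under their kernel and bandwidth conditions, Theorem 2 applies for $\delta>0$ and Theorem 3 for $\delta<0$.*

PROOF. Take $\xi_t=e_t$. For $p_0>2$ close to $2$ we have $\rho=\sum_i(\gamma_i\|e_0\|_{p_0}^2+\gamma_i')<1$. Iterating the recursion writes $s_t$ as a series whose $l$-th term depends on $e_{t-1},\dots,e_{t-lr}$ and has $L_{p_0/2}$ norm at most $\gamma_0\rho^l$. Hence $E|Z_0|^{p_0}<\infty$. Since $|\sqrt s-\sqrt{s'}|^2\le|s-s'|$, the coefficients $v(m)$ decrease geometrically. The $Z_t$ are uncorrelated, so $\sigma^2=EZ_0^2>0$.

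The coefficients of $(1-B)^{-\delta}$ are $\Gamma(j+\delta)/(\Gamma(\delta)\Gamma(j+1))$. Interpolate them by a smooth function $A_0$ that is given by this formula for $x\ge2$ and vanishes for $x\le-1$. By Stirling's formula in a half-plane and Cauchy's estimates, $A_0$ satisfies Assumption 2. The Taylor coefficients $\pi_i$ of $\vartheta/\phi$ decrease geometrically and have a nonzero sum. Therefore $A(x)=\sum_i\pi_iA_0(x-i)$ satisfies Assumption 2 as well. ∎

The law of $e_t$ may be discrete, and no fourth moment is required.

## 4. The rate condition

PROPOSITION 1. *Let Assumption 2 hold and let $\gamma>0$. There is a bounded, centred, uncorrelated stationary sequence $Z_t=\xi_t$ with $\sigma^2>0$ and $\alpha(m)=O(m^{-\gamma})$ such that $(X_1,\dots,X_k)$ has no bounded density when $k\theta>\gamma+1$.*

PROOF. Let $L_s$ be i.i.d. nonnegative integers with $P(L_s>j)=\frac12(j+1)^{-\gamma-1}$ for $j\ge0$. Let $e_t$ be independent fair signs, independent of the $L_s$. Put $Z_t=0$ if $t\in\bigcup_s[s,s+L_s)$, and $Z_t=e_t$ otherwise. Then $\sigma^2=\prod_{j\ge0}P(L_0\le j)>0$.

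Unless an interval starting at some $s\le0$ reaches $m$, the sequence $(Z_t)_{t\ge m}$ agrees with a function of $(L_s,e_s)_{s>0}$. Hence $\alpha(m)=O(m^{-\gamma})$.

Given $L_{-\ell}>\ell+k$, each of $X_1,\dots,X_k$ has second moment $O(\ell^{-2\theta})$. So a ball of radius $C\ell^{-\theta}$ has probability at least $c\ell^{-\gamma-1}$, while its volume is $O(\ell^{-k\theta})$. ∎

We do not know whether, for a fixed $d$, a sufficiently high polynomial rate is enough for Theorem 2(i).

## 5. Proofs for the theorems in Section 2

Assumptions 1 and 2 are in force. Fix $p\in(2,p_0)$; when all moments are finite, $p>2$ is arbitrary. For $c\in\ell^2(\mathbb Z)$ write $|c|$ for its norm and $\langle c,Z\rangle=\sum_sc_sZ_s$. For a stationary sequence $V$ put $S_n(V)=\sum_{t=1}^n(V_t-EV_t)$. Constants $C$ may change from line to line.

### 5.1 *Basic lemmas*

LEMMA 1. (i) *Let $U_1,\dots,U_r$ be bounded complex functions of $\xi$ on successive intervals at distances at least $m$. Then $|E\prod U_j-\prod EU_j|\le16r\alpha(m)\prod\|U_j\|_\infty$.*

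(ii) *If $U$ is a function of $(\xi_s)_{s\ge m}$ and $1\le r<r'\le\infty$, then $\|E(U|\mathcal F_0)-EU\|_r\le6\alpha(m)^{1/r-1/r'}\|U\|_{r'}$.*

(iii) *Let $r\ge2$ and let $U_i$ be adapted to a filtration $\mathcal G_i$, with $\|E(U_i|\mathcal G_{i-k})\|_r\le\gamma_k$ for all $i$ and $k\ge0$. Then $\|\sum c_iU_i\|_r\le C_r|c|\sum_k\gamma_k$.*

(iv) *Let $\psi\in C^L[x,2x]$ satisfy $|\psi|\le M$ and $x^L|\psi^{(L)}|\le M'$, where $M\le M'$. Then $x^r|\psi^{(r)}|\le C_LM(M'/M)^{r/L}$ for $0\le r\le L$.*

PROOF. Part (i) is from Volkonskii and Rozanov (1959), and (ii) is from McLeish (1975). For (iii), write $U_i=\sum_k\{E(U_i|\mathcal G_{i-k})-E(U_i|\mathcal G_{i-k-1})\}$ and apply the Burkholder and Minkowski inequalities for each $k$. Part (iv) is the Landau–Kolmogorov inequality on an interval; see DeVore and Lorentz (1993, Chapter 2). ∎

Applying (iv) to $A(x)-ax^{-\beta}$ gives, with $(\beta)_r=\Gamma(\beta+r)/\Gamma(\beta)$,

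$$A^{(r)}(x)\sim a(-1)^r(\beta)_rx^{-\beta-r}. \tag{5.1}$$

The next lemma follows the martingale approximation of Hannan (1979); see also Peligrad and Utev (2006).

LEMMA 2. (i) *$\|\langle c,Z\rangle\|_p\le C|c|$, and $\|\langle c,Z-Z^{(m)}\rangle\|_p\le C_Nm^{-N}|c|$ for every $N$.*

(ii) *If $c=c^{(n)}$ satisfies $|c|\to\gamma<\infty$ and $\sum_s(c_{s+1}-c_s)^2\to0$, then $\langle c,Z\rangle\xrightarrow{\mathcal L}N(0,\gamma^2\sigma^2)$.*

PROOF. By Hölder's inequality, $\|Z_0-Z_0^{(m)}\|_p$ is rapidly decreasing. Approximating $Z_k$ by $Z_k^{(\lfloor k/2\rfloor)}$ and using Lemma 1(ii), we see that $\|E(Z_k|\mathcal F_0)\|_p$ is rapidly decreasing. So is $\|E(Z_k^{(m)}|\mathcal F_0)\|_p$, uniformly in $m\le k/2$. For $k<2m$ we bound $\|E(Z_k-Z_k^{(m)}|\mathcal F_0)\|_p$ by $\|Z_0-Z_0^{(m)}\|_p$. Now Lemma 1(iii) gives (i).

Let $\Pi_s=E(\cdot|\mathcal F_s)-E(\cdot|\mathcal F_{s-1})$ and $M_s=\sum_{k\ge0}\Pi_sZ_{s+k}$. The $M_s$ are stationary ergodic martingale differences in $L_p$, and

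$$\|\langle c,Z-M\rangle\|_2\le\sum_kk\|\Pi_0Z_k\|_2\Big\{\sum_s(c_{s+1}-c_s)^2\Big\}^{1/2}\to0.$$

The choice $c=n^{-1/2}1_{[1,n]}$ shows that $EM_0^2=\sigma^2$. In general $\sum_s|c_{s+1}^2-c_s^2|\to0$. This gives $\max|c_s|\to0$ and, by the $L_1$ ergodic theorem, $\sum c_s^2E(M_s^2|\mathcal F_{s-1})\to\gamma^2\sigma^2$ in $L_1$. The martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1) gives (ii). ∎

For real $m\ge1$, let $\omega(x)=\min\{1,(2-2x)^+\}$ and

$$X_t^{[m]}=\sum_j\omega(j/m)a_jZ_{t-j}^{(\lceil m\rceil)},\qquad R_t^m=X_t-X_t^{[m]}.$$

Define $Y_t^{[m]}$ from $X^{[m]}$ as $Y_t$ is defined from $X$. It is a function of the $\xi_s$ with $t-Cm\le s\le t$. Lemma 2(i) and Assumption 2 give

$$\|R_t^m\|_p\le Cm^{-\theta},\qquad\|R_t^m-R_{t-1}^m\|_p\le Cm^{-\theta-1}. \tag{5.2}$$

### 5.2 *Technical lemmas: smoothness*

We first show that a linear form has a small characteristic function if its coefficients are small and almost constant on one long interval. The other coefficients may be large. Expansions in products of small factors, as in this proof, were used by Tikhomirov (1980) and Götze and Hipp (1983).

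LEMMA 3. *There are $\varepsilon_0>0$ and $C_0$ with the following property. Let $0<|\tau|\le\varepsilon_0$, let $r$ be a positive integer, and let $I$ be an interval of at least $C_0r\tau^{-2}$ integers with $\sum_{s\in I}(c_s-\tau)^2\le\varepsilon_0^2$. Then, for every $N$,*

$$|Ee^{i\langle c,Z\rangle}|\le2^{1-r}+C_N(|c|+8^r)|\tau|^N.$$

PROOF. Put $\ell=\lceil\kappa_1\tau^{-2}\rceil$ and $m=\lfloor\kappa_2\tau^{-2}\rfloor$, with constants $0<\kappa_2<\kappa_1/2$. Place adjacent intervals $\Gamma_0,B_1,\Gamma_1,\dots,B_r,\Gamma_r$ in $I$, where the blocks $B_j$ have length $\ell$ and the gaps $\Gamma_j$ have length $2m$.

For $E\subset\mathbb Z$ write $L_E=\sum_{s\in E}c_sZ_s^{(m)}$. By Lemma 2(i), replacing $\langle c,Z\rangle$ by $L_{\mathbb Z}$ costs at most $C_N|c||\tau|^N$. The same lemma gives

$$\Big\|L_{B_j}-\tau\sum_{s\in B_j}Z_s\Big\|_2\le C\varepsilon_0+C(1+\kappa_1)^{1/2}/m,\qquad\|L_{\Gamma_j}\|_2\le C(\kappa_2^{1/2}+\varepsilon_0).$$

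By Lemma 2(ii), $E\exp(i\tau\sum_{B_j}Z_s)\to e^{-\kappa_1\sigma^2/2}$ as $\tau\to0$. Choose $\kappa_1$ large, then $\kappa_2$ small, and then $\varepsilon_0$ small. With $U_j=e^{iL_{\Gamma_j}}-1$ we obtain

$$|Ee^{iL_{B_j}}|\le2^{-7},\qquad E|U_j|\le2^{-7}.$$

Let $O$ be the complement of the union of the gaps. Then

$$e^{iL_{\mathbb Z}}=\sum_{S\subset\{0,\dots,r\}}e^{iL_O}\prod_{j\in S}U_j.$$

If $|S|\ge r/3$, Lemma 1(i) bounds the expectation of the term by

$$E\prod_{j\in S}|U_j|\le4^{-r}+Cr2^r\alpha(m).$$

If $|S|<r/3$, split the term into factors at the gaps not in $S$. These factors depend on $\xi$ on intervals at distances at least $m$. At least $r/3$ blocks have both neighbouring gaps outside $S$, and each such block gives a factor $e^{iL_{B_j}}$. Lemma 1(i) bounds the expectation by

$$2^{|S|}2^{-7r/3}+Cr2^r\alpha(m)\le4^{-r}+Cr2^r\alpha(m).$$

Summing over the $2^{r+1}$ sets $S$ completes the proof. ∎

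The next lemma finds such an interval for every large frequency, whatever the time points.

LEMMA 4. *For all $k$, $N$ and $C_1$ there is $C$ such that*

$$\Big|E\exp\Big(i\sum_{l=1}^ku_lX_{t_l}+i\langle w,Z\rangle\Big)\Big|\le C(1+|u|)^{-N}$$

*for all $u\in\mathbb R^k$, all $t_1<\dots<t_k$ and all $w$ with $|w|\le C_1$.*

PROOF. We may suppose that $U=\max|u_l|$ is large. No constant below depends on $u$, $w$ or the $t_l$. Put

$$\eta=\frac1{2(\beta+k)},\qquad\varepsilon=\frac{\eta4^{-k}}{16},\qquad r_0=\Big\lceil\frac{4^k}{\eta\varepsilon^k}\Big\rceil.$$

Let $j$ be the least index with $|u_j|\ge U^{\varepsilon^{k-j}}$, and put $V=|u_j|$. Then $V\ge U^{\varepsilon^k}$, and $|u_l|\le V^\varepsilon$ for $l<j$. For integers $x\ge1$, the coefficient of $Z_{t_j-x}$ in the linear form is $\psi(x)+e_x$, where

$$\psi(x)=\sum_{l\ge j}u_lA(x+t_l-t_j),\qquad\sum_xe_x^2\le CV^{2\varepsilon},\qquad|\psi^{(r)}(x)|\le C_rUx^{-\beta-r}. \tag{5.3}$$

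*Step 1: $\psi$ is large somewhere far from the origin.* For $x=V^{\eta4^{-i}}$, $0\le i<k$, the $k$ intervals $(x^{1/2},x^2]$ are disjoint. There are at most $k-1$ positive shifts $t_l-t_j$, so one of the intervals contains none. Call the corresponding value $x_0$. Then

$$x_0\le V^\eta,\qquad U\le x_0^{r_0},\qquad V^{2\varepsilon}\le x_0^{1/8}. \tag{5.4}$$

Write $\psi=\psi_1+\psi_2$, where $\psi_1$ contains the shifts $0=s_0<\dots<s_{\nu-1}\le x_0^{1/2}$ and $\psi_2$ contains those above $x_0^2$. For each fixed $r\ge r_0$,

$$x_0^r|\psi_2^{(r)}(x_0)|\le CUx_0^{-r}\le C. \tag{5.5}$$

Express $\psi_1$ through divided differences:

$$\psi_1(x)=\sum_{i<\nu}b_i\,A[x+s_0,\dots,x+s_i],$$

with $b_i$ independent of $x$. The $s_i$ are distinct integers, so the weight of the node $x+s_0$ in each divided difference has modulus at most $1$. Hence $V\le\sum|b_i|$. The mean value theorem for divided differences and (5.1) give

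$$x_0^r\psi_1^{(r)}(x_0)=\sum_{i<\nu}\Big\{\frac{a(-1)^{r+i}(\beta)_{r+i}}{i!}+o(1)\Big\}b_ix_0^{-\beta-i}\qquad(U\to\infty).$$

The matrix $((\beta)_{r_0+i'+i})_{0\le i,i'<\nu}$ is invertible, because it is the Gram matrix of $1,z,\dots,z^{\nu-1}$ for the measure $z^{\beta+r_0-1}e^{-z}dz/\Gamma(\beta)$ on $(0,\infty)$. Therefore, for some $r$ with $r_0\le r<r_0+k$,

$$x_0^r|\psi_1^{(r)}(x_0)|\ge C^{-1}Vx_0^{-\beta-k}\ge C^{-1}V^{1/2}.$$

By (5.5), a bound of the same form holds for $\psi$. If $|\psi|\le1$ on $[x_0,2x_0]$, then Lemma 1(iv) and (5.3) give $V^{1/2}\le CU^{r/L}$. This is false for large $U$ when $L\ge4(r_0+k)\varepsilon^{-k}$. So $\sup_{[x_0,2x_0]}|\psi|>1$.

*Step 2: a flat interval.* The function $J\mapsto J^{1/8}\sup_{[J,2J]}|\psi|$ is continuous, exceeds $1$ at $x_0$, and tends to $0$ at infinity. Choose $J\ge x_0$ with

$$\sup_{[J,2J]}|\psi|=J^{-1/8}.$$

Since $U\le J^{r_0}$, Lemma 1(iv) with $L=8(r_0+1)$ gives $|\psi'|\le C/J$ on $[J,2J]$. Hence $\frac12J^{-1/8}\le|\psi|\le J^{-1/8}$ on a subinterval of length $J^{3/4}$.

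That subinterval contains at least $J^{1/4}/2$ disjoint intervals of $\lfloor J^{1/2}\rfloor$ integers. By (5.3) and (5.4), one of them, $I$, has $\sum_Ie_x^2\le CJ^{-1/8}$. Let $\tau$ be a value of $\psi$ on $I$. Then

$$\sum_{x\in I}(\psi(x)+e_x-\tau)^2\le CJ^{-1/8},\qquad J^{1/4}\le\tau^{-2}\le4J^{1/4}.$$

Apply Lemma 3 on $t_j-I$ with $r=\lceil Nr_0\log_2J\rceil$. The whole coefficient sequence has norm at most $CU\le CJ^{r_0}$, and $8^r$ is bounded by a fixed power of $J$. Taking the exponent in Lemma 3 large enough, we get the bound $CJ^{-Nr_0}\le CU^{-N}$. ∎

### 5.3 *Technical lemmas: high frequencies*

Assumptions 3 and 4 are now also in force. Fix real $\zeta_1,\dots,\zeta_k$ and put $s^2=\zeta'\Sigma\zeta$. Let $\chi$ be a real even Schwartz function whose Fourier transform equals $1$ on the unit ball. For a fixed $\varepsilon>0$ put $b=n^{-\varepsilon}$ and $\chi_b=b^{-d}\chi(\cdot/b)$. Define

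$$\Phi_n(z)=\sum_l\zeta_lK((y_l-z)/h),\qquad G_n=\Phi_n-\Phi_n*\chi_b,\qquad F_n=h^{-d}\Phi_n*\chi_b.$$

With $H_n=(nh^d)^{-1/2}\sum_{t=1}^nG_n(Y_t)$ we have

$$\zeta'\Delta_n=(nh^d)^{-1/2}(H_n-EH_n)+n^{-1}S_n(F_n(Y)). \tag{5.6}$$

LEMMA 5. (i) *$EH_n\to0$ and $EH_n^2=O(1)$.*

(ii) *Suppose $h/b\to0$. Then $EH_n^2\to s^2$. If $\Lambda_n=\langle w_n,Z\rangle$ with $|w_n|$ bounded, then*

$$Ee^{iH_n+i\Lambda_n}-e^{-s^2/2}Ee^{i\Lambda_n}\to0.$$

PROOF. The function $G_n$ is uniformly bounded, and its Fourier transform vanishes on $|u|\le1/b$. The integral of $|G_n|$ over any $j$ coordinates is at most $Ch^j$, uniformly in the other coordinates. For $\Phi_n$ this follows from the radial majorant, and convolution with $\chi_b$ preserves it.

Fix $r$ and expand

$$E(e^{i\Lambda_n}H_n^r)=(nh^d)^{-r/2}\sum_{t_1,\dots,t_r}E\Big(e^{i\Lambda_n}\prod_{l=1}^rG_n(Y_{t_l})\Big). \tag{5.7}$$

Suppose that $Y_{t_1},\dots,Y_{t_r}$ involve $\nu$ distinct variables $X_t$. The product is a function $\Psi$ of those variables. Integrating successively, from the latest time to the earliest, gives $\int|\Psi|\le Ch^\nu$. By Parseval's formula and Lemma 4,

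$$|E(e^{i\Lambda_n}\Psi)|\le C_N\int_{\mathbb R^\nu}|\widehat\Psi(u)|(1+|u|)^{-N}du\le Ch^\nu. \tag{5.8}$$

Join two indices $l,l'$ when $|t_l-t_{l'}|<d$. If some index is isolated, then $\Psi$ factorizes and $\widehat\Psi$ vanishes on $|u|\le1/b$. The integral in (5.8) is then smaller than any power of $n^{-1}$. So all such terms together are negligible.

For the other terms the graph has $c\le r/2$ components. There are $O(n^c)$ tuples with $c$ components. For them $\nu\ge cd$, with equality only if the times coincide within each component. Their contribution to (5.7) is $O((nh^d)^{c-r/2}h^{\nu-cd})$. This proves (i). It also shows that (5.7) tends to $0$ for odd $r$, and that for $r=2j$ only $j$ separated pairs of equal times contribute.

Put $Q_n=(nh^d)^{-1}\sum_tG_n(Y_t)^2$. The same counting shows that all moments of $Q_n$ are bounded, and that tuples which are not separated contribute $o(1)$ to $EQ_n^j$. Therefore

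$$E(e^{i\Lambda_n}H_n^{2j})=(2j-1)!!\,E(e^{i\Lambda_n}Q_n^j)+o(1). \tag{5.9}$$

Now let $h/b\to0$. By Lemma 4, $f$ is bounded and continuous, so $h^{-d}E\Phi_n(Y_0)^2\to s^2$. Also $\int(\Phi_n*\chi_b)^2\le Ch^{2d}b^{-d}=o(h^d)$. Thus $EQ_n\to s^2$.

For $t\ge d$ let $f_{0,t}$ be the density of $(Y_0,Y_t)$. By (5.2) and Lemma 1(i), its Fourier transform converges pointwise to that of $f\otimes f$ as $t\to\infty$. Lemma 4 and dominated convergence give $\|f_{0,t}-f\otimes f\|_\infty\to0$. Hence

$$\operatorname{Var}Q_n\le\frac C{nh^d}+\frac Cn\sum_{t=d}^n\|f_{0,t}-f\otimes f\|_\infty\to0.$$

So $Q_n\to s^2$ in every $L_j$. By (5.9), for every $r$,

$$E(e^{i\Lambda_n}H_n^r)-m_rEe^{i\Lambda_n}\to0,$$

where $m_r$ is the $r$-th moment of $N(0,s^2)$. The remainder after $2j$ terms of the Taylor series of $e^{iH_n}$ has mean modulus at most $m_{2j}/(2j)!+o(1)$. Letting $n\to\infty$ and then $j\to\infty$ proves (ii). ∎

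### 5.4 *Technical lemmas: low frequencies*

LEMMA 6. *Let $2\le r<r'$ and $\kappa>0$. Suppose that $\|F(Y_0)\|_{r'}\le C_1$ and*

$$\Big\|\sum_{t=1}^\ell\{F(Y_t)-F(Y_t^{[m]})\}\Big\|_{r'}\le C_1m^{1-\kappa}\qquad(1\le\ell\le m). \tag{5.10}$$

*Then the following hold for $1\le m\le n$, with $C$ depending on $F$ only through $C_1$.*

(i) *If $\kappa<1/2$, then $\|S_n(F(Y^{[m]}))\|_r\le Cn^{1/2}m^{1/2-\kappa}$ and $\|S_n(F(Y))\|_r\le Cn^{1-\kappa}$.*

(ii) *If $\kappa>1/2$, then $\|S_n(F(Y)-F(Y^{[m]}))\|_r\le Cn^{1/2}m^{1/2-\kappa}$ and $\|S_n(F(Y))\|_r\le Cn^{1/2}$.*

PROOF. For $m\le m'\le2m$ put $V_t=F(Y_t^{[m']})-F(Y_t^{[m]})$. Split $S_n(V)$ into $O(n/m)$ blocks of $\lfloor m\rfloor$ terms, the last possibly shorter. By (5.10), each block sum has $L_{r'}$ norm at most $Cm^{1-\kappa}$. It depends on $\xi$ only in its own block and a bounded number of preceding blocks. Lemma 1(ii) and (iii), with $\mathcal G_i=\mathcal F_{i\lfloor m\rfloor}$, give

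$$\|S_n(V)\|_r\le Cn^{1/2}m^{1/2-\kappa}.$$

In the same way $\|S_n(F(Y^{[1]}))\|_r\le Cn^{1/2}$. Also, (5.10) gives $\|S_n(F(Y)-F(Y^{[n]}))\|_r\le Cn^{1-\kappa}$. Add these bounds along doubling scales, from $1$ to $m$ and from $m$ to $n$. ∎

LEMMA 7. *The constants below are uniform over the functions $F$ described.*

(i) *If $F$ is $1$-Lipschitz, the conclusions of Lemma 6 hold with $r=2$ and $\kappa=\theta$.*

(ii) *Let $\theta<1/2$. There is $\eta>0$ such that $\|S_n(F(Y))\|_2\le Cn^{1-\theta-\eta}$ whenever $F$ is smooth, its first and second derivatives are bounded by $1$, and $EDF(Y_0)=0$.*

(iii) *Let $Z_0$ have all moments, and fix $j\ge0$ and $L$. Suppose that $F$ is smooth, its derivatives of orders $0,\dots,j$ are bounded by $(1+|z|)^L$, and $ED^iF(Y_0)=0$ for $0\le i<j$. If $0\le\kappa\le j\theta$ and $\kappa<1/2$, then $\|\sum_{t=1}^nF(Y_t)\|_r\le Cn^{1-\kappa}$ for every finite $r$. If moreover $\kappa>0$, then (5.10) holds for every finite $r'$.*

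PROOF. In (i) and (ii) we may take $F(0)=0$. Part (i) follows from (5.2), with $r'=p$. For the other parts write $R_t=R_t^m$ and $\mathbf 1=(1,\dots,1)'$. By (5.2),

$$\|Y_t^{[m]}-(Y_t-R_t\mathbf 1)\|_p\le Cm^{-\theta-1}. \tag{5.11}$$

(ii) Choose $r'$ with $\max(2,p/2)<r'<p$. We have

$$|F(Y_t)-F(Y_t-R_t\mathbf 1)-R_tDF(Y_t)|\le C\min(|R_t|,R_t^2)\le C|R_t|^{p/r'},$$

and the right side has $L_{r'}$ norm $O(m^{-\theta p/r'})$.

For $\ell\le m$ put $U_\ell=\sum_{t\le\ell}DF(Y_t)$. Then $|U_\ell|\le Cm$, and $\|U_\ell\|_2\le Cm^{1-\theta}$ by (i). Define $\nu$ by $1/\nu=1/r'-1/p$. Interpolation gives $\|U_\ell\|_\nu\le Cm^{1-2\theta/\nu}$. Summation by parts, Hölder's inequality and (5.2) now give

$$\Big\|\sum_{t\le\ell}R_tDF(Y_t)\Big\|_{r'}\le Cm^{1-\theta-2\theta/\nu}.$$

Together with (5.11), this proves (5.10) for some $\kappa\in(\theta,1/2)$. Apply Lemma 6(i).

(iii) We use induction on $j$. The case $\kappa=0$, which includes $j=0$, is the triangle inequality. Let $\kappa>0$. By Taylor's formula, (5.2) and (5.11),

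$$F(Y_t^{[m]})-F(Y_t)=\sum_{i=1}^{j-1}\frac{(-R_t)^i}{i!}D^iF(Y_t)+O(m^{-j\theta}+m^{-\theta-1})$$

in every $L_{r'}$. The induction hypothesis applies to $D^iF$, with $j-i$ and $(\kappa-i\theta)^+$ in place of $j$ and $\kappa$. In every $L_{r'}$ we also have $R_t^i=O(m^{-i\theta})$ and $R_t^i-R_{t-1}^i=O(m^{-i\theta-1})$. Summation by parts gives, for $\ell\le m$,

$$\Big\|\sum_{t\le\ell}R_t^iD^iF(Y_t)\Big\|_{r'}\le Cm^{-i\theta}m^{1-(\kappa-i\theta)^+}\le Cm^{1-\kappa}.$$

This proves (5.10). Since $EF(Y_0)=0$, Lemma 6(i) completes the induction. ∎

For independent innovations, the limits of the $T_{n,j}$ go back to Surgailis (1982). We treat dependent innovations by comparison with the Gaussian case.

LEMMA 8. *Under the hypotheses of Theorem 4, $(T_{n,j})_{j\le q}$ converges in law, and the limit is the same as for i.i.d. $N(0,\sigma^2)$ innovations. If $h/b\to0$, it converges jointly with $H_n$, and the two limits are independent.*

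PROOF. Call the variables $n^\theta R^{\rho n}_{\lfloor nx\rfloor}$, for fixed $\rho\in(0,1]$ and $x\in[0,1]$, *basic*. Up to a term that tends to zero in every $L_r$, each is a linear form in $Z$ with coefficients $n^\theta(1-\omega(j/(\rho n)))a_j$. The inner products of these coefficient sequences converge, as Riemann sums, and their difference sequences tend to zero in $\ell^2$.

By Lemma 2, finitely many basic variables converge jointly, with all moments, to a Gaussian limit. That limit depends on the innovations only through $\sigma^2$. By Lemma 5(ii), it is independent of the limit of $H_n$ when $h/b\to0$.

Consider sequences of random variables defined both for $Z$ and for the Gaussian innovations. Call such a sequence *approximable* if, for every $r$, its upper limiting $L_r$ distance from a polynomial in finitely many basic variables can be made arbitrarily small, with the same polynomial for both inputs. This class is closed under sums, products and centring. It is also closed under approximation in these distances.

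We show by induction on $j\le q$ that

$$T_{n,j}(x)=n^{j\theta-1}\sum_{t\le nx}P_j(X_t)$$

is approximable for each $x\in[0,1]$. This is clear if $j=0$ or $x=0$. Otherwise let $m=\rho n$ with $\rho<x/2$, and put $\ell=\lfloor nx\rfloor$ and $R=R^m$. Taylor's formula and $EP_j(X_0)=0$ give

$$\sum_{t\le\ell}P_j(X_t)=S_\ell(P_j(X^{[m]}))-\sum_{i=1}^j\binom jiS_\ell((-R)^iP_{j-i}(X)). \tag{5.12}$$

By Lemmas 7(iii) and 6(i), the first term on the right has $L_r$ norm at most $C\rho^{1/2-j\theta}n^{1-j\theta}$.

In each other term, split the range into $L$ nearly equal blocks and replace $R_t$ by its value at the end of the block. By summation by parts, (5.2) and Lemma 7(iii), the total error in $L_r$ is at most

$$CL\,(n/L)\,m^{-i\theta-1}(n/L)^{1-(j-i)\theta}\le C_\rho L^{-1/2}n^{1-j\theta}.$$

After normalization, the modified term is a centred polynomial in basic variables and values of $T_{n,j-i}(\cdot)$. It is therefore approximable. Letting $L\to\infty$ and then $\rho\to0$ completes the induction.

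The approximating polynomials converge in law, with the same limits for both inputs. It follows that the laws of $(T_{n,j})_{j\le q}$ form a Cauchy sequence in the Prokhorov metric, with the same limit for both inputs. Joint convergence with $H_n$ and independence pass through the approximation in the same way. ∎

### 5.5 *Proofs of Theorems 1–4*

PROOF OF THEOREM 1. Apply Lemma 4 with $w=0$, and Fourier inversion. ∎

The derivatives of $F_n$ of order $j$ are bounded by $Cb^{-d-j}$. The Fourier transform of $f_h-f_h*\chi_b$ vanishes on $|u|\le1/b$, so Lemma 4 gives, for every $N$,

$$\mu_{n,j}:=ED^jF_n(Y_0)=(-1)^j\sum_l\zeta_lD^jf_h(y_l)+O(n^{-N}). \tag{5.13}$$

By the Cramér–Wold device it suffices to study (5.6).

PROOF OF THEOREM 2. Put $a_j=0$ for $j<0$. Then $n^\theta\bar X_n=\langle w_n,Z\rangle$ with $w_{n,s}=n^{\theta-1}\sum_{t=1}^na_{t-s}$. Since

$$\sum_ja_ja_{j+t}\sim a^2t^{1-2\beta}\int_0^\infty(x+x^2)^{-\beta}dx,$$

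we have $\sigma^2|w_n|^2\to\sigma_\beta^2$. The difference sequence of $w_n$ has norm $O(n^{\theta-1})$. By Lemma 2(ii), $n^\theta\bar X_n\xrightarrow{\mathcal L}N(0,\sigma_\beta^2)$.

Apply Lemma 7(ii) to a multiple of $F_n(z)-\mu_{n,1}z_d$. For small $\varepsilon$,

$$\|n^{-1}S_n(F_n(Y))-\mu_{n,1}\bar X_n\|_2\le Cb^{-d-2}n^{-\theta-\eta}=o(n^{-\theta}).$$

By (5.13), $\mu_{n,1}\to-\zeta'\mathbf g$. Thus, in $L_2$,

$$\zeta'\Delta_n=(nh^d)^{-1/2}(H_n-EH_n)-(\zeta'\mathbf g)\bar X_n+o(n^{-\theta}).$$

If $\lambda=\infty$, the first term is $o(n^{-\theta})$ by Lemma 5(i). This proves (ii).

If $\lambda<\infty$, then $h=O(n^{-(1-2\theta)/d})$, so $h/b\to0$ for small $\varepsilon$. Lemma 5(ii), applied to all multiples of $\zeta$ and $w_n$, shows that $H_n$ and $n^\theta\bar X_n$ converge jointly to independent normal variables. Since $(nh^d)^{1/2}n^{-\theta}\to\lambda^{1/2}$, (i) follows. ∎

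PROOF OF THEOREM 3. Here $\theta>1/2$. First suppose $h=O(n^{-c})$. For small $\varepsilon$ we have $h/b\to0$, and Lemma 7(i) gives

$$(nh^d)^{1/2}n^{-1}\|S_n(F_n(Y))\|_2\le Ch^{d/2}b^{-d-1}\to0.$$

Lemma 5 and (5.6) give the theorem in this case, and also

$$(nh^d)^{-1}\operatorname{Var}S_n(\Phi_n(Y))\to s^2. \tag{5.14}$$

By passing to subsequences, it remains to treat $h=n^{-o(1)}$ with $K$ Lipschitz. Put $m=h^{-L}$, where $L>d$ is so large that $h^{-1}m^{1/2-\theta}=o(h^{d/2})$. Put $V_t=\Phi_n(Y_t^{[m]})$. By Lemma 7(i), uniformly in $\ell\ge m$,

$$\|S_\ell(\Phi_n(Y))-S_\ell(V)\|_2=o((\ell h^d)^{1/2}). \tag{5.15}$$

The $V_t$ are bounded and depend on $O(m)$ consecutive $\xi_s$. Their covariances $\gamma_t$ therefore satisfy $\sum|\gamma_t|\le Cm$ and $\sum|t\gamma_t|\le Cm^2$. Hence

$$\ell^{-1}\operatorname{Var}S_\ell(V)=\sum_t\gamma_t+o(h^d)\qquad\text{uniformly in }\ell\ge m^3.$$

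For the sample size $\lceil m^3\rceil$ the bandwidth is polynomially small, so the proof of (5.14) applies. With (5.15) this gives $\sum\gamma_t=(s^2+o(1))h^d$.

Divide $[1,n]$ into alternating blocks of lengths $\lfloor n^{1/3}\rfloor$ and $\lfloor n^{1/6}\rfloor$, and note that $m=n^{o(1)}$. The short blocks and the final remainder contribute a variance $O(n^{5/6}m)=o(nh^d)$. By Lemma 1(i), the long blocks may be replaced by independent copies. Each is bounded by $Cn^{1/3}=o((nh^d)^{1/2})$, and their variances add up to $(s^2+o(1))nh^d$. Lindeberg's theorem and (5.15) complete the proof. ∎

PROOF OF THEOREM 4. Put

$$\widetilde F_n(z)=F_n(z)-\sum_{j=0}^q\frac{\mu_{n,j}}{j!}P_j(z_d).$$

The definition of the $P_j$ gives $ED^i\widetilde F_n(Y_0)=0$ for $0\le i\le q$. Since $(q+1)\theta\ge1/2$, Lemma 7(iii) applies with $j=q+1$ and $\kappa=1/2-\varepsilon$. For small $\varepsilon$ we have $h/b\to0$ and

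$$(nh^d)^{1/2}n^{-1}\Big\|\sum_{t=1}^n\widetilde F_n(Y_t)\Big\|_2\le Ch^{d/2}b^{-d-q-1}n^\varepsilon\to0.$$

The $T_{n,j}$ are bounded in $L_2$ by Lemma 7(iii). Comparing (2.1), (5.6) and (5.13), we obtain

$$\sum_l\zeta_lW_n(y_l)-H_n\to0\quad\text{in }L_2.$$

Lemmas 5 and 8 give the joint convergence and the independence.

For Gaussian innovations, $X$ is Gaussian with covariances asymptotic to a positive multiple of $t^{-2\theta}$, and $P_j$ is a rescaled Hermite polynomial of degree $j$. Since $2j\theta<1$, Theorem 1 of Dobrushin and Major (1979) identifies $T_j$ as a nondegenerate $j$-fold Wiener–Itô integral, which has the Hermite distribution of order $j$. ∎

## REFERENCES

Andrews, D. W. K. (1984). Non-strong mixing autoregressive processes, *J. Appl. Probab.*, **21**, 930–934.

Bardet, J.-M., Doukhan, P., Lang, G. and Ragache, N. (2008). Dependent Lindeberg central limit theorem and some applications, *ESAIM Probab. Stat.*, **12**, 154–172.

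Csörgő, S. and Mielniczuk, J. (1995). Density estimation under long-range dependence, *Ann. Statist.*, **23**, 990–999.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*, Springer, Berlin.

Dobrushin, R. L. and Major, P. (1979). Non-central limit theorems for non-linear functionals of Gaussian fields, *Z. Wahrsch. Verw. Gebiete*, **50**, 27–52.

Götze, F. and Hipp, C. (1983). Asymptotic expansions for sums of weakly dependent random vectors, *Z. Wahrsch. Verw. Gebiete*, **64**, 211–239.

Hall, P. and Hart, J. D. (1990). Convergence rates in density estimation for data from infinite-order moving average processes, *Probab. Theory Related Fields*, **87**, 253–274.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*, Academic Press, New York.

Hannan, E. J. (1979). The central limit theorem for time series regression, *Stochastic Process. Appl.*, **9**, 281–289.

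Ho, H.-C. (1996). On central and non-central limit theorems in density estimation for sequences of long-range dependence, *Stochastic Process. Appl.*, **63**, 153–174.

Ho, H.-C. and Hsing, T. (1996). On the asymptotic expansion of the empirical process of long-memory moving averages, *Ann. Statist.*, **24**, 992–1024.

Honda, T. (2000). Nonparametric density estimation for a long-range dependent linear process, *Ann. Inst. Statist. Math.*, **52**, 599–611.

Ling, S. and Li, W. K. (1997). On fractionally integrated autoregressive moving-average time series models with conditional heteroscedasticity, *J. Amer. Statist. Assoc.*, **92**, 1184–1194.

Lu, Z. (2001). Asymptotic normality of kernel density estimators under dependence, *Ann. Inst. Statist. Math.*, **53**, 447–468.

Lu, Z. and Linton, O. (2007). Local linear fitting under near epoch dependence, *Econometric Theory*, **23**, 37–70.

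McLeish, D. L. (1975). A maximal inequality and dependent strong laws, *Ann. Probab.*, **3**, 829–839.

Peligrad, M. and Utev, S. (2006). Central limit theorem for stationary linear processes, *Ann. Probab.*, **34**, 1608–1622.

Surgailis, D. (1982). Zones of attraction of self-similar multiple integrals, *Lithuanian Math. J.*, **22**, 327–340.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables, *Theory Probab. Appl.*, **25**, 790–809.

Volkonskii, V. A. and Rozanov, Yu. A. (1959). Some limit theorems for random functions I, *Theory Probab. Appl.*, **4**, 178–197.

Wang, Y. and Woodroofe, M. (2014). On the asymptotic normality of kernel density estimators for causal linear random fields, *J. Multivariate Anal.*, **123**, 201–213.

Wu, W. B., Huang, Y. and Huang, Y. (2010). Kernel estimation for time series: an asymptotic theory, *Stochastic Process. Appl.*, **120**, 2412–2431.

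Wu, W. B. and Mielniczuk, J. (2002). Kernel density estimation for linear processes, *Ann. Statist.*, **30**, 1441–1459.
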